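# The exact cost of convexifying an indefinite Hessian without using the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable metric methods for linearly constrained minimization often replace an indefinite Hessian by a positive definite matrix that is computed without reference to the constraints. We determine how much any replacement of this kind can achieve on quadratic problems. Let the Hessian have its spectrum in $[-\nu,\Lambda]$ and curvature at least $\mu>0$ on a feasible subspace. Consider deterministic methods that know the objective completely, but reach the subspace only by minimizing over it finite, coercive, convex functions of their choice. These need not be quadratic or smooth. In dimension at least $4N+5$, the optimal worst-case relative error in the objective after $N$ subproblems is exactly
$$T_N\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2},\qquad \kappa=\frac{\Lambda(\mu+\nu)}{\mu(\Lambda+\nu)},$$
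where $T_N$ is the Chebyshev polynomial. Conjugate gradients preconditioned by a shifted Hessian approach this value. Hence, in the worst case, general convex subproblems save at most a factor $\sqrt{1+\Lambda/\nu}$ over Euclidean projections, up to rounding. The same linear rate limits variable metric methods with uniformly bounded, constraint-blind metrics on nondegenerate problems with linear inequalities, for a number of iterations proportional to the dimension.

**Key words:** Linear constraints, variable metric, Hessian modification, sequential convex programming, lower complexity bounds.

**AMS Subject Classification:** 65K05, 90C20, 90C53, 90C60.

## 1 Introduction

This paper concerns the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ x\in\Omega=\{x\in\mathbb R^n \mid Ax\le b\} \tag{1}$$
near a solution at which the Hessian of $f$ is indefinite but the reduced Hessian is positive definite.

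Each iteration of the Inexact Variable Metric (IVM) method [2] minimizes over $\Omega$ a quadratic model with a positive definite matrix $G_k$. Andreani, Birgin, Martínez and Yuan [1] studied its local behavior on (1). For exact subproblems and nondegenerate solutions, they obtained superlinear convergence under a reduced Dennis–Moré condition. They obtained quadratic convergence when the full Hessian is positive definite and is used as $G_k$.

When the Hessian is not positive definite, their implementation applies the modified Cholesky factorization of [5], which does not look at $A$. They found that this did no better than the Inexact Spectral Projected Gradient (ISPG) choice, in which $G_k$ is a multiple of the identity. In their concluding section they argued informally that, under constraints, a careful modification should not be expected to beat a crude one.

We ask whether some other modification could do better. We allow arbitrary convex models, chosen deterministically with complete knowledge of $f$ and of all earlier steps, provided that the constraints enter only through the solution of the subproblems. For quadratic $f$ on a fixed face we find the optimal worst-case error after $N$ subproblems exactly (Theorem 5.1). It is governed by the number $\kappa$ of the abstract, and it is approached by simply adding a multiple of the identity to the Hessian. The lower bound holds for every Hessian with at least $4N+5$ eigenvalues in each of $(-\infty,-\nu]$ and $[\Lambda,\infty)$.

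Two consequences concern [1] directly. First, when $\nu\ge\Lambda$, no use of the Hessian in the subproblems saves more than a factor $\sqrt2$, up to rounding, in their worst-case number (Corollary 5.1). Second, no deterministic constraint-blind choice of uniformly bounded matrices $G_k$ can guarantee more than a fixed linear rate during the first $(n-6)/4$ iterations. This is so even when (1) has a single, nondegenerate stationary point (Theorem 6.1).

The closest earlier result is an example of Jarre [9]. It shows that one particular modification, the projection onto the semidefinite cone, can give arbitrarily slow local convergence. Diehl, Jarre and Vogelbusch [4] exhibited a loss of superlinear convergence for convex subproblems with a nonpolyhedral conic constraint. Local rates for given convex approximations are surveyed in [12]. Methods that use the active constraints when treating the Hessian, such as [6], are outside our model.

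Our upper bound is the classical estimate for conjugate gradients with a constraint preconditioner [7, 10]. The contribution is the matching lower bound. It uses a resisting oracle in the manner of Nemirovsky and Yudin [14, 15], rational Krylov spaces [18], and extremal weights of the kind used by Greenbaum [8]. Lower bounds are known for matrix–vector products [3, 14, 16], proximal maps [19] and linear optimization oracles [11]. In those models a query has a fixed form. Here it is an arbitrary convex function, and we use a connectedness argument to show that it reveals no more than one shifted linear system. We know of no earlier lower bound for this model.

Section 2 defines the methods and gives the upper bound. Section 3 treats fixed modifications in three variables. The resisting oracle is built in Section 4, and the optimal rate follows in Section 5. Section 6 returns to linear inequalities, and Section 7 contains final remarks.

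**Notation.**

$\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\preceq$ is the semidefinite order.

The constants $0<\mu<\Lambda$ and $\nu>0$ and the integer $N\ge1$ are fixed. We put
$$\kappa=\frac{\Lambda(\mu+\nu)}{\mu(\Lambda+\nu)}=1+\Big(\frac\Lambda\mu-1\Big)\frac{\nu}{\Lambda+\nu},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{2}$$

For $\chi>1$ we write
$$C_k(\chi)=T_k\Big(\frac{\chi+1}{\chi-1}\Big)=\cosh\Big(2k\operatorname{arsinh}\frac1{\sqrt{\chi-1}}\Big). \tag{3}$$
In particular, $C_k(\kappa)=(\rho^k+\rho^{-k})/2$. For $a>0$, the Chebyshev polynomial of degree $k$ for $[a,\chi a]$, normalized to equal $1$ at the origin, has maximum modulus $1/C_k(\chi)$ on that interval.

## 2 Sequential convex methods

Near a nondegenerate solution, the solutions of the IVM subproblems lie on the optimal face [1, Lemma 3.2]. We therefore begin with the problem
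$$\text{Minimize } f(x)=\tfrac12x^THx-c^Tx\ \text{ subject to }\ x\in Z, \tag{4}$$
where $H$ is symmetric and $Z$ is a subspace of $\mathbb R^n$.

The pair $(c,Z)$ is *admissible* if $z^THz\ge\mu\|z\|^2$ for all $z\in Z$ and $c\notin Z^\perp$. Then (4) has a unique solution $x_*\ne0$. For $x\in Z$ we define
$$\operatorname{err}(x)=\frac{f(x)-f(x_*)}{f(0)-f(x_*)}=\frac{(x-x_*)^TH(x-x_*)}{x_*^THx_*},$$
and we set $\operatorname{err}(x)=\infty$ for $x\notin Z$.

**Algorithm 2.1: Sequential convex method**

The data $H$ and $c$ are given, but $Z$ is not. Execute Steps 1 and 2 for $k=0,\dots,N-1$, and then Step 3.

**Step 1.** *Choose a model.* As a function of $H,c,v_0,\dots,v_{k-1}$, choose a convex function $\varphi_k:\mathbb R^n\to\mathbb R$ with bounded level sets.

**Step 2.** *Solve the subproblem.* Receive a minimizer $v_k$ of $\varphi_k$ over $Z$.

**Step 3.** *Return a point.* Choose $x_{\rm out}$ as a function of $H,c,v_0,\dots,v_{N-1}$.

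There is no limit on the computation in Steps 1 and 3. The scheme includes modified Newton, positive definite quasi-Newton and spectral gradient methods, with any line search or extrapolation. It also includes difference-of-convex and majorization methods whose models are finite and coercive.

Let $\mathcal E_N(H)$ be the infimum, over all such methods, of the supremum of $\operatorname{err}(x_{\rm out})$ over admissible pairs and valid answers $v_k$.

For a positive definite $G$, let $\Gamma p$ denote the minimizer of $\frac12x^TGx-p^Tx$ over $Z$. The following instance of Algorithm 2.1 returns the $N$-th preconditioned conjugate gradient iterate.

**Algorithm 2.2.** Compute $v_0=\Gamma c$ and $v_k=\Gamma Hv_{k-1}$ for $1\le k<N$. Return the minimizer of $f$ over $\operatorname{span}\{v_0,\dots,v_{N-1}\}$.

**Theorem 2.1.** *Assume that $-\nu I\preceq H\preceq\Lambda I$. Then:*

*(a) $\mathcal E_N(H)\le C_N(\kappa)^{-2}$.*

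*(b) Algorithm 2.2 with $G=I$ has error at most $C_N(\Lambda/\mu)^{-2}$.*

*(c) If $H$ has fewer than $N$ nonpositive eigenvalues, then $\mathcal E_N(H)=0$.*

*Proof.* On $Z$, the operator $\Gamma H$ is self-adjoint for the inner product defined by $H$. Its eigenvalues are values of $z^THz/z^TGz$ with $z\in Z$. Moreover, $\Gamma Hx_*=\Gamma c$. So, for every polynomial $\pi$ of degree at most $N$ with $\pi(0)=1$, the point
$$x_*-\pi(\Gamma H)x_* \tag{5}$$
lies in the span of $v_0,\dots,v_{N-1}$. Hence $\operatorname{err}(x_{\rm out})$ is at most the maximum of $\pi^2$ on the eigenvalues.

For $G=H+\nu'I$ with $\nu'>\nu$, the eigenvalues lie in $[\mu/(\mu+\nu'),\Lambda/(\Lambda+\nu')]$. Taking the Chebyshev polynomial and letting $\nu'\downarrow\nu$ gives (a). For $G=I$ they lie in $[\mu,\Lambda]$, which gives (b).

In case (c), choose $G$ positive definite with $\operatorname{rank}(G-H)<N$. On $Z$ we have $\Gamma H=I-\Gamma(G-H)$, so there are at most $N$ distinct eigenvalues. They are positive, so $\pi$ can vanish at all of them. □

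## 3 Fixed modifications

If $G$ is computed from the Hessian alone, it is constant when $f$ is quadratic. In this case the number $\kappa$ already appears with three variables and one active constraint.

**Proposition 3.1.** *Let $H=\operatorname{diag}(\Lambda,\Lambda,-\nu)$. For every positive definite $G$ there is a plane $Z$ on which $z^THz\ge\mu\|z\|^2$ and on which the eigenvalues $\theta_1\le\theta_2$ of $\Gamma H$ satisfy $\theta_2/\theta_1>\kappa$.*

*Proof.* We may assume that $G_{11}\le G_{22}$. Choose $a,a'$ with
$$a^2=\frac{\mu+\nu}{\Lambda+\nu},\qquad a^2+a'^2=1,\qquad aa'G_{23}\ge0.$$
Let $Z$ be spanned by $z_1=(1,0,0)$ and $z_2=(0,a,a')$. In this orthonormal basis the reduced Hessian is $\operatorname{diag}(\Lambda,\mu)$. Also,
$$\theta_2\ge\frac{\Lambda}{G_{11}},\qquad \theta_1\le\frac{\mu}{z_2^TGz_2}<\frac{\mu}{a^2G_{22}}.$$
Therefore $\theta_2/\theta_1>a^2\Lambda/\mu=\kappa$. □

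Consider on this plane the iteration $x_{k+1}=x_k-\alpha_k\Gamma\nabla f(x_k)$. With a constant steplength, one eigencomponent of the error is multiplied at every iteration by a factor of modulus at least
$$\frac{\theta_2-\theta_1}{\theta_2+\theta_1}>\frac{\kappa-1}{\kappa+1}.$$
With exact line searches the same factor occurs if the initial error has coordinates $(1/\theta_1,1/\theta_2)$ in a $G$-orthonormal eigenbasis, because every steplength then equals $2/(\theta_1+\theta_2)$. So, with these steplengths, no modification that depends only on the Hessian guarantees superlinear convergence.

## 4 A resisting oracle for convex subproblems

An adaptive method learns about $Z$ from each answer. In this section we construct $Z$ one dimension at a time, so that all the answers stay in a rational Krylov space.

**Assumption H** *(Curvature of both signs)*

There exist a unit vector $e$ and subspaces $E_+,E_-$ of dimension $2N+2$, all three mutually orthogonal, such that
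$$x^THx=\Lambda\|x_+\|^2-\nu\|x_-\|^2$$
whenever $x=te+x_++x_-$ with $t\in\mathbb R$ and $x_\pm\in E_\pm$.

**Lemma 4.1.** *Assumption H holds for $\operatorname{diag}(0,\Lambda I_{2N+2},-\nu I_{2N+2})$, where the zero block has any positive order. It also holds for every symmetric matrix with at least $4N+5$ eigenvalues in each of $(-\infty,-\nu]$ and $[\Lambda,\infty)$.*

*Proof.* The first claim is immediate. For the second, pair orthonormal eigenvectors from the two groups. This gives $4N+5$ mutually orthogonal $H$-invariant planes. On the unit circle of each plane, $x^THx$ takes every value in $[-\nu,\Lambda]$. Select one unit vector from each plane, with the value $0$, $\Lambda$ or $-\nu$ as required. □

### 4.1 The reduced problem

Let $S=\operatorname{diag}(h_0,\dots,h_N)$ have distinct entries in $(\mu,\Lambda)$, and let $r\in\mathbb R^{N+1}$ have no zero entries. Choose $\varepsilon>0$ with
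$$\mu(1+\varepsilon^2\|r\|^2)\le\min_i h_i, \tag{6}$$
and set $c=e/\varepsilon$. For $\sigma\in[0,1]$, define the positive definite matrices
$$P_+=\frac{S+\nu I}{\Lambda+\nu},\qquad P_-=\frac{\Lambda I-S}{\Lambda+\nu},\qquad P(\sigma)=\sigma P_++(1-\sigma)P_-.$$
They satisfy
$$P_++P_-=I,\qquad \Lambda P_+-\nu P_-=S. \tag{7}$$

Given $\sigma_0,\sigma_1,\ldots\in[0,1]$, put $D_0=I$, $D_k=P(\sigma_0)\cdots P(\sigma_{k-1})$ and
$$X_k=\{p(S)D_k^{-1}r \mid \deg p<k\},\qquad K_k=\{p(S)D_k^{-1}r \mid \deg p\le k\}.$$
For $k\le N$ these spaces have dimensions $k$ and $k+1$. Since $P_\pm$ and $P(\sigma)$ are polynomials in $S$ of degree at most one,
$$r\in K_k,\qquad X_k\subset K_k,\qquad P_\pm X_k\subset K_k,\qquad X_k\subset X_{k+1}=P(\sigma_k)^{-1}K_k. \tag{8}$$

### 4.2 Placements

A *placement* of a subspace $X\subset\mathbb R^{N+1}$ is a map $J:X\to\mathbb R^n$ of the form
$$J\xi=\varepsilon(r^T\xi)e+J_+\xi+J_-\xi,$$
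where the maps $J_\pm:X\to E_\pm$ are linear and $\|J_\pm\xi\|^2=\xi^TP_\pm\xi$. By (7) and Assumption H,
$$f(J\xi)=\tfrac12\xi^TS\xi-r^T\xi,\qquad \|J\xi\|^2=\|\xi\|^2+\varepsilon^2(r^T\xi)^2. \tag{9}$$

Let $w\notin X$. Let $\Pi_\pm w$ be its orthogonal projection onto $X$ in the inner product defined by $P_\pm$, and let $a_\pm>0$ be the corresponding distance from $w$ to $X$. Given unit vectors $q_\pm\in E_\pm$ orthogonal to $J_\pm X$, the formula
$$J_\pm w=J_\pm\Pi_\pm w+a_\pm q_\pm \tag{10}$$
extends $J$ to a placement of $X+\operatorname{span}\{w\}$. We call this an *extension along $q_\pm$*.

For $y\in\mathbb R^n$, let $\xi_\pm\in X$ be such that $J_\pm\xi_\pm$ is the orthogonal projection of $y$ onto $J_\pm X$. Define
$$\ell_J(y)=\varepsilon(e^Ty)r+P_+\xi_++P_-\xi_-. \tag{11}$$

**Lemma 4.2.** *Let $\tilde J$ be obtained from $J$ by zero or more extensions along vectors orthogonal to $y$. Then $y^T\tilde J\xi=\ell_J(y)^T\xi$ for all $\xi$ in the domain of $\tilde J$.*

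*Proof.* The vector $y-J_\pm\xi_\pm$ is orthogonal to $J_\pm X$ and to the new vectors $q_\pm$. Hence it is orthogonal to the range of $\tilde J_\pm$. Thus
$$y^T\tilde J_\pm\xi=(\tilde J_\pm\xi_\pm)^T\tilde J_\pm\xi=\xi_\pm^TP_\pm\xi.$$
Adding the three components of $\tilde J\xi$ gives the result. □

So, if $\ell_J(y)=0$, then $y$ will be orthogonal to the whole feasible subspace, provided that the later extensions are made orthogonally to $y$. The next lemma is the main step.

**Lemma 4.3.** *Let $k<N$ and let $J$ be a placement of $X_k$. Let $F_\pm\subset E_\pm$ be subspaces of dimension at least $3$, orthogonal to $J_\pm X_k$. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex with bounded level sets. Then there exist $\sigma_k\in[0,1]$, an extension $J'$ of $J$ to $X_{k+1}$ along vectors $q_\pm\in F_\pm$, a point $v\in J'X_{k+1}$ and a subgradient $y\in\partial\varphi(v)$ such that $\ell_{J'}(y)=0$.*

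*Proof.* Write $X=X_k$ and $K=K_k$, and let $u\in K$ be a unit vector orthogonal to $X$. A *parameter* is a triple $\omega=(\sigma,q_+,q_-)$, where $\sigma\in[0,1]$ and $q_\pm\in F_\pm$ are unit vectors.

Given $\omega$, put $w=P(\sigma)^{-1}u$. Since $u^Tw>0$, we have $w\notin X$. By (8),
$$X+\operatorname{span}\{w\}=P(\sigma)^{-1}K,$$
which is $X_{k+1}$ for the choice $\sigma_k=\sigma$. Let $J^\omega$ be the extension (10), and let $Y^\omega$ be its range. The numbers $a_\pm$ and the $(k+1)$-dimensional space $Y^\omega$ depend continuously on $\omega$.

*Part 1. A sufficient condition.* It is enough to find $\omega$, $v$ and $y\in\partial\varphi(v)$ with
$$v\in Y^\omega,\qquad y\perp Y^\omega,\qquad (1-\sigma)\frac{q_+^Ty}{a_+}-\sigma\frac{q_-^Ty}{a_-}=0. \tag{12}$$

To see this, put $s_\pm=q_\pm^Ty/a_\pm$ and $\ell=\ell_{J^\omega}(y)$. By (10), the vectors $\xi_\pm$ that define $\ell$ satisfy $\xi_\pm-s_\pm w\in X$. The last equation of (12) gives
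$$(s_+P_++s_-P_-)w=(s_++s_-)P(\sigma)w=(s_++s_-)u.$$
So, by (8) and (11), $\ell\in K$. On the other hand, Lemma 4.2 and $y\perp Y^\omega$ show that $\ell$ is orthogonal to $P(\sigma)^{-1}K$. Therefore $\ell^TP(\sigma)^{-1}\ell=0$, and $\ell=0$.

*Part 2. The smooth case.* Assume that $\varphi$ is continuously differentiable and strictly convex. Let $\hat v$ minimize $\varphi$ over $JX$, and put $\hat y=\nabla\varphi(\hat v)$. The vector $\ell_J(\hat y)$ belongs to $K$ by (8), and it is orthogonal to $X$ by Lemma 4.2. Changing the sign of $u$ if necessary, we have $\ell_J(\hat y)=-\theta u$ with $\theta\ge0$.

We use only parameters with $q_\pm\perp\hat y$. They form a connected set, because the spaces $F_\pm\cap\hat y^\perp$ have dimension at least $2$. For these parameters, Lemma 4.2 gives
$$\hat y^TJ^\omega w=-\theta\,u^TP(\sigma)^{-1}u. \tag{13}$$
If $\theta=0$, then $v=\hat v$ and $y=\hat y$ satisfy (12). So assume that $\theta>0$.

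Let $v(\omega)$ be the minimizer of $\varphi$ over $Y^\omega$, and let $y(\omega)=\nabla\varphi(v(\omega))$. The minimizer is unique and lies in the compact set $\{\varphi\le\varphi(0)\}$, so both maps are continuous. The first two conditions of (12) hold for every $\omega$. Denote by $\Psi(\omega)$ the left-hand side of the third one.

Write $v(\omega)=J\xi+\tau(\omega)J^\omega w$ with $\xi\in X$. By (13), $\hat v$ is not optimal on $Y^\omega$. Hence
$$0>\varphi(v(\omega))-\varphi(\hat v)\ge\hat y^T(v(\omega)-\hat v)=\tau(\omega)\,\hat y^TJ^\omega w,$$
and so $\tau(\omega)>0$ for every $\omega$.

Now take two parameters $\omega=(0,q_+,q_-)$ and $\omega'=(0,-q_+,q_-)$, named so that $\varphi(v(\omega'))\le\varphi(v(\omega))$. We have $J^{\omega'}w=J^\omega w-2a_+q_+$ and $y(\omega)\perp Y^\omega$. By convexity,
$$0\ge y(\omega)^T\big(v(\omega')-v(\omega)\big)=-2\tau(\omega')\,a_+\,q_+^Ty(\omega).$$
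Thus $q_+^Ty(\omega)\ge0$, that is, $\Psi(\omega)\ge0$.

The same argument with $\sigma=1$ and the two signs of $q_-$ gives a parameter at which $q_-^Ty\ge0$, that is, $\Psi\le0$. By connectedness, $\Psi$ has a zero. This proves (12) in the smooth case.

*Part 3. The general case.* For $0<\delta\le1$ define
$$\varphi^\delta(x)=\min_{x'}\Big\{\varphi(x')+\frac{\|x-x'\|^2}{2\delta}\Big\}+\delta\|x\|^2.$$
These functions are continuously differentiable and strictly convex, and they converge pointwise to $\varphi$ as $\delta\to0$. Part 2 provides $u^\delta$, $\omega^\delta$, $v^\delta$ and $y^\delta=\nabla\varphi^\delta(v^\delta)$ satisfying (12).

Since $\varphi^\delta(v^\delta)\le\varphi^\delta(0)\le\varphi(0)$, the point $v^\delta$ is within distance $\sqrt{2(\varphi(0)-\min\varphi)}$ of the bounded set $\{\varphi\le\varphi(0)\}$. So, along some sequence $\delta\to0$, the vector $u^\delta$ is constant, $\omega^\delta\to\omega$ and $v^\delta\to v$.

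When finite convex functions converge pointwise to a finite function $\varphi$ and their arguments converge to $v$, the distance from their subgradients to $\partial\varphi(v)$ tends to zero [17, Theorem 24.5]. Hence a subsequence of $y^\delta$ converges to some $y\in\partial\varphi(v)$. The conditions (12) are preserved in the limit. □

**Theorem 4.1.** *Let Assumption H hold, and let $S,r,c$ be as in Section 4.1. For every sequential convex method there exist $\sigma_0,\dots,\sigma_{N-1}\in[0,1]$, a placement $J$ of $\mathbb R^{N+1}$ with range $Z$, and answers $v_0,\dots,v_{N-1}$ valid for $Z$, such that:*

*(a) the pair $(c,Z)$ is admissible;*

*(b) $v_0,\dots,v_{k-1}\in JX_k$ for all $k\le N$;*

*(c) either $x_{\rm out}\in JX_N$ or $x_{\rm out}\notin Z$.*

*Proof.* Start with $X_0=\{0\}$ and $F_\pm=E_\pm$. When the method presents $\varphi_k$, apply Lemma 4.3. Answer with its point $v_k=v$, record $y_k=y$, and replace $J$ by $J'$. Then replace $F_\pm$ by its subspace orthogonal to $q_\pm$ and $y_k$. Each dimension drops by at most $2$. So it is at least $4$ before every subproblem, and at least $2$ after the last one.

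When the method returns $x_{\rm out}$, extend $J$ from $X_N$ to $\mathbb R^{N+1}$ along vectors $q_\pm\in F_\pm$ orthogonal to $x_{\rm out}$. Let $Z$ be the range.

Every extension after the answer $v_k$ was made along vectors orthogonal to $y_k$. By Lemmas 4.2 and 4.3, $y_k\perp Z$. Since $v_k\in Z$ and $y_k\in\partial\varphi_k(v_k)$, the point $v_k$ minimizes $\varphi_k$ over $Z$. So all the answers are valid.

Statement (a) follows from (6), (9) and $r\ne0$. Statement (b) holds by construction. Finally, by (10), the points of $Z$ orthogonal to the last vector $q_+$ are exactly those of $JX_N$. This gives (c). □

## 5 The optimal rate

The numbers $\sigma_k$ depend on the method, whereas $S$ and $r$ must be fixed in advance. The following choice works for all sequences $\sigma_k$ at once.

**Lemma 5.1.** *For every $\delta\in(0,1)$ one can choose $S$ and $r$ so that, with $\xi_*=S^{-1}r$,*
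$$\frac{(\xi-\xi_*)^TS(\xi-\xi_*)}{\xi_*^TS\xi_*}\ge(1-\delta)\frac{C_{N-k}(\kappa)^2}{C_N(\kappa)^2} \tag{14}$$
*for all $k\le N$, all $\sigma_0,\dots,\sigma_{k-1}\in[0,1]$ and all $\xi\in X_k$.*

*Proof.* For distinct nodes $t_0,\dots,t_N\in[1/\kappa,1]$, let $L_0,\dots,L_N$ be the Lagrange polynomials. Put
$$W=\sum_i|L_i(0)|,\qquad \beta_i=|L_i(0)|/W>0.$$
When the nodes are ordered, the numbers $L_i(0)$ alternate in sign. If the nodes are the extreme points of the Chebyshev polynomial of degree $N$ for $[1/\kappa,1]$, interpolation of that polynomial therefore gives $W=C_N(\kappa)$. By continuity, we can fix nodes in the open interval $(1/\kappa,1)$ with $W^{-2}\ge(1-\delta)C_N(\kappa)^{-2}$.

If $\deg\pi\le N$ and $\pi(0)=1$, then
$$1=\sum_iL_i(0)\pi(t_i)\le W\Big(\sum_i\beta_i\pi(t_i)^2\Big)^{1/2}.$$
If $\deg\pi\le k$ and $\pi(0)=1$, we apply this to the product of $\pi$ and the normalized Chebyshev polynomial of degree $N-k$. We obtain
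$$\sum_i\beta_i\pi(t_i)^2\ge C_{N-k}(\kappa)^2\,W^{-2}. \tag{15}$$

The function
$$t(h)=\frac{(\Lambda+\nu)h}{\Lambda(h+\nu)}$$
vanishes at $0$ and maps $(\mu,\Lambda)$ bijectively onto $(1/\kappa,1)$. Define $h_i$ by $t(h_i)=t_i$, and put $r_i=\sqrt{\beta_ih_i}$. Then $\xi_*^TS\xi_*=1$.

We can write $D_k=(S+\nu I)^kB(S)$, where
$$B(h)=(\Lambda+\nu)^{-k}\prod_{j<k}\Big(\sigma_j+(1-\sigma_j)\frac{\Lambda-h}{h+\nu}\Big).$$
Because $\sigma_j\in[0,1]$, this function is positive and nonincreasing on $[0,\Lambda)$.

For $\xi=p(S)D_k^{-1}r\in X_k$, the left-hand side of (14) equals $\sum_i\beta_iR(h_i)^2$, where
$$R(h)=1-\frac{h\,p(h)}{(h+\nu)^kB(h)}.$$
The function $R(h)B(h)/B(0)$ is a polynomial of degree at most $k$ divided by $(h+\nu)^k$. Both $h/(h+\nu)$ and $1/(h+\nu)$ are affine functions of $t(h)$. Therefore
$$R(h)B(h)/B(0)=\pi(t(h)),\qquad \deg\pi\le k,\qquad \pi(0)=1.$$
Since $0<B(h_i)\le B(0)$, we have $|R(h_i)|\ge|\pi(t_i)|$. So (14) follows from (15). □

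**Theorem 5.1.** *Let $H$ satisfy Assumption H. Then*
$$\mathcal E_N(H)\ge T_N\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2},$$
*and equality holds if $-\nu I\preceq H\preceq\Lambda I$.*

*Moreover, for every sequential convex method there are an admissible pair and valid answers for which $\operatorname{err}(x_{\rm out})\ge\rho^{2N}$ and*
$$\operatorname{err}(x)\ge\rho^{2k}\quad\text{for all } k\le N \text{ and all } x\in\operatorname{span}\{v_0,\dots,v_{k-1}\}. \tag{16}$$

*Proof.* Apply Theorem 4.1 with the data of Lemma 5.1. By (9), the left-hand side of (14) is $\operatorname{err}(J\xi)$. Taking $k=N$ and letting $\delta\to0$ proves the lower bound. The equality follows from Theorem 2.1(a).

For $1\le k\le N$,
$$\frac{C_{N-k}(\kappa)}{C_N(\kappa)}=\rho^k\,\frac{1+\rho^{2(N-k)}}{1+\rho^{2N}}>\rho^k.$$
So the remaining claims hold for small $\delta$. The case $k=0$ is the identity $\operatorname{err}(0)=1$. □

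**Remarks.**

1. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of any symmetric $H$, and let $j=4N+5$. Suppose that $\lambda_j>\mu$ and $\lambda_{n+1-j}<0$. By Lemma 4.1, $\mathcal E_N(H)$ lies between the values of $C_N(\kappa)^{-2}$ for $(\Lambda,\nu)=(\lambda_j,-\lambda_{n+1-j})$ and for $(\Lambda,\nu)=(\lambda_1,-\lambda_n)$. When these pairs give close values of $\kappa$, the shift has a nearly optimal rate for that particular Hessian.

2. The diagonal matrix of order $4N+5$ in Lemma 4.1 has $2N+3$ nonpositive eigenvalues. By Theorem 2.1(c), no positive lower bound is possible with fewer than $N$.

We now compare general convex subproblems with Euclidean projections, which are the subproblems of the ISPG method.

**Corollary 5.1.** *Let $n\ge4N+5$, and consider all admissible problems with $-\nu I\preceq H\preceq\Lambda I$. The worst-case error of Algorithm 2.2 with $G=I$ and $\lceil N\sqrt{1+\Lambda/\nu}\,\rceil$ subproblems is no larger than that of any sequential convex method with $N$ subproblems.*

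*Proof.* Put $\chi=\Lambda/\mu$ and $s=\sqrt{1+\Lambda/\nu}$. By (2), $(\kappa-1)^{-1/2}=s(\chi-1)^{-1/2}$. Concavity gives $\operatorname{arsinh}(sa)\le s\operatorname{arsinh}a$ for $a\ge0$. So, by (3), $C_N(\kappa)\le C_{\lceil sN\rceil}(\chi)$. The claim follows from Theorem 2.1(b), Lemma 4.1 and Theorem 5.1. □

Without a lower bound on the reduced curvature, the optimal rate is sublinear.

**Corollary 5.2.** *Let Assumption H hold and let $-\nu I\preceq H\preceq\Lambda I$. Consider all problems (4) with $H$ positive definite on $Z$ and $x_*\ne0$. Among methods that return feasible points, the optimal worst-case value of $(f(x_{\rm out})-f(x_*))/\|x_*\|^2$ lies between*
$$\frac{\Lambda\nu}{16(\Lambda+\nu)(2N+1)^2}\qquad\text{and}\qquad\frac{\min\{\Lambda,\nu\}}{2(2N-1)^2}.$$

*Proof.* Choose $\mu$ so that $\kappa=(2N+1)^2$. Then $\rho^{2N}=(1+1/N)^{-2N}>1/8$ and $\mu\ge\Lambda\nu/((\Lambda+\nu)\kappa)$. Since $f(0)-f(x_*)\ge\mu\|x_*\|^2/2$, Theorem 5.1 gives the lower bound.

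For the upper bound, let $\pi_j(t)=(-1)^jT_{2j+1}(\sqrt t)/((2j+1)\sqrt t)$. This polynomial has degree $j$, equals $1$ at the origin, and satisfies $t\pi_j(t)^2\le(2j+1)^{-2}$ on $[0,1]$. Let $h$ denote an eigenvalue of the reduced Hessian.

- With $G=I$, we use $h\,\pi_N(h/\Lambda)^2\le\Lambda(2N+1)^{-2}$.
- With $G=H+\nu'I$ and $t=h/(h+\nu')$, we use $h(1-t)^2\pi_{N-1}(t)^2\le\nu'(2N-1)^{-2}$.

Expand (5) in an orthonormal eigenbasis of the reduced Hessian, and let $\nu'\downarrow\nu$. □

**Remark.** The optimal value in Theorem 5.1 is also approached by a variable metric method. Start the BFGS method from $G_0=H+\nu'I$ and use exact line searches. All steps lie in $Z$, so the matrices stay positive definite, and their restrictions to $Z$ are the BFGS matrices of the reduced problem. On a strictly convex quadratic, BFGS with exact line searches generates the conjugate gradient iterates preconditioned by its initial matrix [13]. These are the points returned by Algorithm 2.2.

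## 6 Linear inequalities

In this section we transfer the lower bound to problem (1). As in [1], fix $L\ge1$ and let $\mathcal G$ be the class of symmetric positive definite matrices with $\|G\|\le L$ and $\|G^{-1}\|\le L$.

**Algorithm 6.1: Constraint-blind variable metric method**

Start from $x_0\in\Omega$. Iteration $k$ has three steps.

**Step 1.** *Choose the metric.* Choose $G_k\in\mathcal G$ as a function of $f$ and of $x_0,d_0,\dots,d_{k-1},x_k$.

**Step 2.** *Solve the subproblem.* Let $d_k$ minimize $Q_k(d)=\frac12d^TG_kd+\nabla f(x_k)^Td$ subject to $x_k+d\in\Omega$.

**Step 3.** *Move.* Choose $\alpha_k\in[0,1]$ as a function of the same data and $d_k$. Set $x_{k+1}=x_k+\alpha_kd_k$.

This covers the IVM method with exact subproblems and its nonmonotone line search. The matrices may be spectral, modified Newton or quasi-Newton ones, safeguarded to lie in $\mathcal G$. Exact solutions pass the inexactness test of [1], so the theorem below also limits every guarantee that rests on that test alone.

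**Theorem 6.1.** *Fix deterministic rules for Steps 1 and 3 of Algorithm 6.1 in dimension $4N+6$. There exist a quadratic function $\bar f$, a polyhedron $\Omega$ with nonempty interior defined by $3N+5$ inequalities, and a point $\bar x_0\in\Omega$ with the following properties.*

*(a) The Hessian of $\bar f$ has its spectrum in $[-\nu,\Lambda]$. The level sets of $\bar f$ in $\Omega$ are bounded, and there is exactly one stationary point $\bar x_*$.*

*(b) At $\bar x_*$ all the constraints are active, their gradients are linearly independent, and their multipliers are positive. The reduced Hessian has its spectrum in $[\mu,\Lambda]$.*

*(c) The iterates satisfy*
$$\bar f(\bar x_k)-\bar f(\bar x_*)\ge\rho^{2k}\big(\bar f(\bar x_0)-\bar f(\bar x_*)\big)>0,\qquad k=0,\dots,N.$$

*Proof.* Let $H$ be the diagonal matrix of order $4N+5$ in Lemma 4.1. Given $c$, let $f$ be as in (4). For $\bar x=(x,s)$ with $s\in\mathbb R$, define
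$$\bar f(x,s)=f(x)+\tfrac12\Lambda s^2+Ms,$$
where $M$ will be chosen below as a function of $c$.

We define a sequential convex method by applying the given rules to $\bar f$. It starts at $\bar x_0=0$, keeps iterates $\bar x_k=(x_k,0)$, and uses
$$\varphi_k(x)=Q_k\big((x-x_k,0)\big),\qquad d_k=(v_k-x_k,0).$$
By induction, $x_k\in\operatorname{span}\{v_0,\dots,v_{k-1}\}\subset Z$.

From $\varphi_k(v_k)\le\varphi_k(x_k)=0$ we get $\|d_k\|\le2L\|\nabla f(x_k)\|$. Hence
$$\|\nabla f(x_k)\|\le(1+2L\|H\|)^k\|c\|.$$
Also, $\|x_*\|\le\|c\|/\mu$. So the vectors
$$G_kd_k+(\nabla f(x_k),0)\quad(k<N)\qquad\text{and}\qquad(\nabla f(x_*),0) \tag{17}$$
have norms bounded by a number $R>0$ that does not depend on $M$ or $Z$. Set $M=3R$. The method is now defined, and Theorem 5.1 provides an admissible pair $(c,Z)$ for which (16) holds. In its construction, $\dim Z=N+1$.

The space $Z^\perp$ has dimension $3N+4$. Let $p_1,\dots,p_{3N+5}$ be the vertices of a simplex in $Z^\perp$ that contains the ball of $Z^\perp$ with center $0$ and radius $\Delta\ge1$. Define
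$$\Omega=\{(x,s) \mid p_i^Tx-s\le0,\ i=1,\dots,3N+5\}.$$
The point $(0,1)$ is interior. The vectors $(p_i,-1)$ are linearly independent, and their orthogonal complement is $Z\times\{0\}$.

Let $(y,\zeta)$ be either $G_kd_k+\nabla\bar f(\bar x_k)$ with $k<N$, or $\nabla\bar f(x_*,0)$. Optimality over $Z$ gives $y\in Z^\perp$. The bound on (17) gives $\|y\|\le R$ and $\zeta\ge2R$. Thus $-y/\zeta$ is in the relative interior of the simplex, and there exist $\lambda_i>0$ such that
$$(y,\zeta)+\sum_i\lambda_i(p_i,-1)=0.$$
In the first case, these are the KKT conditions of the strictly convex subproblem on $\Omega$. So the simulated iterates are the true iterates of Algorithm 6.1. In the second case, they show that $\bar x_*=(x_*,0)$ is stationary with positive multipliers. This proves (b), and (c) follows from (16).

It remains to prove (a). We have $\Omega-\bar x_*=\Omega$. Write $d\in\Omega$ as $(z+z',s)$ with $z\in Z$ and $z'\in Z^\perp$. Then $s\ge\Delta\|z'\|$, and
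$$d^T\nabla^2\bar f\,d\ge\frac\mu2\|z\|^2-\Big(\frac{2\|H\|^2}{\mu}+\|H\|\Big)\|z'\|^2+\Lambda s^2\ge\frac\mu2\|d\|^2 \tag{18}$$
if $\Delta$ is large enough. Since $\nabla\bar f(\bar x_*)^Td\ge0$, the level sets are bounded.

If $\bar x_*+d$ is also stationary, adding the two stationarity inequalities gives $d^T\nabla^2\bar f\,d\le0$. By (18), $d=0$. □

**Remark.** The example satisfies Assumptions L1–L4, L6 and L7 of [1]. Blindness to the constraints is essential. If $A$ is the constraint matrix of the example, then $G_0=\nabla^2\bar f+\gamma A^TA$ is positive definite for large $\gamma$, and with this matrix $\bar x_0+d_0=\bar x_*$.

## 7 Conclusions

For a quadratic with positive definite Hessian, one convex subproblem gives the solution. Negative curvature in infeasible directions changes this, if there are enough such directions and the models are built without the constraints. The best worst-case rate is then that of conjugate gradients with condition number $\kappa$. Modified factorizations, quasi-Newton updates and nonquadratic convex models cannot improve on the plain shift.

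This gives a precise worst-case form to the observation in [1], and it also shows its limits. When $\nu$ is comparable to $\Lambda$, scalar matrices are within a small constant factor of optimal. When $\nu\ll\Lambda$, we have $\kappa\approx1+\nu/\mu$, and the Hessian can be very useful. Our comparison is between types of subproblems. We do not claim that the spectral steplength attains the conjugate gradient bound.

The lower bound for adaptive methods covers a number of iterations proportional to the dimension, so it does not exclude eventual superlinear convergence on a fixed problem. We leave open whether it extends to randomized methods. We also do not know the exact optimal error when the number of nonpositive eigenvalues is between $N$ and $2N+2$.
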